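\documentclass[a4paper, 12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{astep}{A-step}
\newtheorem*{pstep}{P-step}
\newtheorem*{cstep}{C-step}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\unif}{{\sf Unif}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Gac}{\mathcal{G}_{\rm ac}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}

\title{Existence and non-existence of exact inferential models for censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
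\maketitle

\begin{abstract}
A plausibility function for censored data can be calibrated exactly by simulation if the censoring distribution is known. We ask whether it can be calibrated exactly, at every sample size, when that distribution is completely unknown. The records are independent and identically distributed, and randomization is allowed. For the full parameter of any model the answer is yes, under any ignorable censoring, including interval and covariate-dependent censoring. Whenever Wilks's expansion holds, the solution agrees with the known-censoring one in the usual local asymptotic sense. It uses a Metropolis--Hastings algorithm whose target is unknown and whose proposals are a vanishing fraction of the records. For a feature of the parameter, the answer depends on the feature. Under right censoring with both Weibull parameters unknown, exact and locally efficient inference is possible for the shape, the quantiles and the survival probabilities. But every exact procedure for the Weibull mean is uninformative, at every sample size and under every censoring distribution with a density. The same failure occurs for the log-normal mean, log-scale variance and non-median quantiles.
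\smallskip

\emph{Keywords and phrases:} Bounded completeness; Monte Carlo test; plausibility; relative likelihood; similar test.
\end{abstract}

\section{Introduction}
\label{S:intro}

An event time is {\em censored} if the record of it is an interval instead of a number. In the most familiar case, unit $i$ has an event time $X_i \sim F_\theta$ and an independent censoring time $C_i \sim G$, and the record is $Y_i=(T_i,D_i)$, where
\begin{equation}
\label{eq:data}
T_i = \min(X_i, C_i), \quad D_i = 1(X_i \leq C_i), \quad i=1,\ldots,n.
\end{equation}
The distribution $G$, on $(0,\infty]$, cancels from the relative likelihood
\[ R_{Y^n}(\theta) = L_{Y^n}(\theta) / \textstyle\sup_\vartheta L_{Y^n}(\vartheta) \]
of the sample $Y^n=(Y_1,\ldots,Y_n)$, but not from the sampling distribution of that statistic. An oracle who knew $G$ could simulate this distribution and obtain a plausibility function that is exactly calibrated. \citet{cahoon} proposed simulating from a Kaplan--Meier estimate of $G$, and proved that the result is calibrated in the limit. They left open both calibration at fixed $n$ and censoring that depends on covariates. Their examples are the exponential and Weibull parameters and the log-normal mean.

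Behind these questions is a more basic one: does an informative pivot exist when $G$ is unknown? For complete and Type~II censored samples, pivots are classical \citep{lawless}, and \citet{land} gave exact limits for the log-normal mean from complete samples. The general tools that apply when $G$ is unknown give inequalities. Universal inference \citep{wasserman} pays for its guarantee with a first-order loss of efficiency. The method of \citet{bergerboos} calls for maximization over an infinite-dimensional set of censoring distributions. Recent tests for a bounded scalar mean are both conservative and efficient \citep{vlassis, ming, martinez}, and can be applied to one bounded component of the score. They do not calibrate a given statistic of a multi-parameter model, and they do not settle whether a pivot exists.

We obtain three results for independent and identically distributed (iid) records. First, for the full parameter of any model, the relative likelihood can be calibrated exactly without knowing or estimating the censoring mechanism, provided that mechanism is ignorable. The calibration is randomized. Under a condition weaker than Wilks's expansion, it agrees asymptotically with the oracle's at the hypothesis and under contiguous alternatives (Theorem~\ref{thm:full}).

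Second, this is an instance of a principle that holds for any hypothesis about iid data. A standardized average can be matched asymptotically by an exact pivot if and only if the function averaged lies in the closed span of the projections of bounded unbiased estimators of zero (Theorems~\ref{thm:main} and \ref{thm:iff}). So very weak exact tests, each using a few records, can be amplified into an efficient exact test.

Third, with a nuisance parameter the answer can go either way. In the Weibull model under \eqref{eq:data}, we characterize the alternatives that exact tests of any given hypothesis can detect. Exact and locally efficient inference is possible for the median, while exact inference on the mean is necessarily uninformative when $G$ has a density (Theorem~\ref{thm:weib}). The log-normal mean shares that fate (Theorem~\ref{thm:lnorm}). So Land's solution has no counterpart under unknown censoring, however large $n$ is.

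Several ingredients are borrowed. Exchangeable copies are generated from a reversible chain as in \citet{besag}. Accepting or rejecting a whole path of moves is a known Monte Carlo device \citep[e.g.,][]{nilmeier}. Resampling without a useful sufficient statistic is also the aim of \citet{barber}, whose copies are approximately exchangeable under a parametric hypothesis. The existence of similar tests is an old subject \citep{linnik}, and our negative results start from the polarization argument of \citet{halmos} and \citet{hoeffding77}.

Section~\ref{S:background} fixes terminology and Section~\ref{S:exact} gives the construction and its properties. Section~\ref{S:examples} treats the three standard models, and Section~\ref{S:discuss} concludes. Proofs are in the appendices.

\section{Background}
\label{S:background}

\subsection{Generalized inferential models}

An inferential model \citep{martinliu, martin25} links data and parameter to an auxiliary variable with known distribution, and predicts that variable with a random set. For our purposes its output is a plausibility contour $p_{Y^n}(\theta) \in [0,1]$. The contour is {\em valid} if $p_{Y^n}(\theta)$ is stochastically no smaller than $\unif(0,1)$ whenever $\theta$ is true. We call it {\em exact} if
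\[ p_{Y^n}(\theta) \sim \unif(0,1) \quad \text{under } \prob_{\theta,G}, \text{ for all } \theta \text{ and } G, \]
where $\prob_{\theta,G}$ is the law of one record. The region $\{\theta: p_{Y^n}(\theta) > \alpha\}$ then has coverage exactly $1-\alpha$. A contour for a feature $\psi=\psi(\theta)$ is exact if $p_{Y^n}(\psi(\theta))$ is uniform under every $\prob_{\theta,G}$. A test is exact, or similar, if its rejection probability equals $\alpha \in (0,1)$ throughout the hypothesis.

We allow randomization, as we must. If $G$ is a point mass, then the fully censored sample has positive probability, so no function of the data alone is uniform.

The generalized inferential model of \citet{martin18} has contour $H^n_{\theta,G}(R_{Y^n}(\theta))$, where $H^n_{\theta,G}$ is the distribution function of $R_{Y^n}(\theta)$. This is the {\em oracle} contour.

Beyond \eqref{eq:data}, we consider a covariate $Z$, a model $F_\theta(\cdot \mid Z)$ for $X$, and a record $Y=(Z,I)$, where $I$ is a point or an interval containing $X$. The censoring is {\em ignorable} if the conditional law of $X$ given $Y$ is $F_\theta(\cdot \mid Z)$ restricted to $I$; compare \citet{gill}. This holds for right, left and interval censoring when the censoring or inspection times are independent of $X$ given $Z$. In this setting, $G$ stands for the censoring mechanism together with the law of $Z$.

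\subsection{Null kernels}

Let $\cP$ be any family of laws for one record, on a standard Borel space $\YY$. A {\em null kernel} of order $k$ is a measurable $h: \YY^k \to [-\frac12,\frac12]$ with $\E_\prob h(Y_1,\ldots,Y_k) = 0$ for all $\prob \in \cP$. Up to centering and scaling, null kernels and exact tests are the same thing.

Fix $\prob \in \cP$. Let $L^2_0(\prob)$ be the square-integrable functions with mean zero, and for $f \in L_0^2(\prob)$ put $\GG_n f = n^{-1/2} \sum_{i \leq n} f(Y_i)$. The projection of a null kernel \citep{hoeffding48} is
\[ \bar h(y) = \sum_{i=1}^k \E_\prob\{h(Y_1,\ldots,Y_k) \mid Y_i = y\}. \]
Write $\cH_\prob$ for the closed linear span of the projections of all null kernels of all orders.

Say that real statistics $R_n = R_n(Y^n)$ are {\em governed} by a subspace $\cH \subseteq L^2_0(\prob)$ if, under $\prob$, they have a limit law with a continuous distribution function and, for each $\eps > 0$, there are $f_1,\ldots,f_d \in \cH$ and a continuous function $\tau$ with
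\[ \limsup_{n \to \infty} \prob\{|R_n - \tau(\GG_n f_1,\ldots,\GG_n f_d)| > \eps\} \leq \eps. \]

\section{Exact inferential models under censoring}
\label{S:exact}

\subsection{Construction}

We want to simulate samples from $\prob$, knowing only that $\prob \in \cP$. Suppose that we hold a few records in reserve. For a null kernel $h$, the tilted measure $(1+h)\prob^k$ is a probability, and we can sample from it by thinning the reserve. Swapping about $n^{1/2}$ tilted blocks into the remaining sample moves a standardized average by a constant amount. The unknown $\prob$ cancels from the Metropolis--Hastings ratio for this move.

Fix null kernels $h_1,h_2,\ldots$ and put $\ell = \lfloor n^{1/2} \rfloor$. The state of the chain is a sample $\by \in \YY^N$, and each step has its own $\ell$ reserve records. With probability $1/2$ the step does nothing. Otherwise, it draws $j \geq 0$ with probability $2^{-j-1}$. If $j=0$, it permutes $\by$ uniformly at random. If $j \geq 1$, let $k$ be the order of $h_j$. The step does nothing if $k > \min(N,\ell)$, and otherwise proceeds as follows.
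\begin{enumerate}
\item Split the first $kB$ entries of $\by$ into $B = \lfloor N/k \rfloor$ consecutive blocks. Set $h = \pm h_j$ with a fair random sign, and draw $m$ uniformly from $\{1,\ldots,\lfloor \ell/k \rfloor\}$.
\item Form $m$ blocks from the reserve. Retain each block $z$ with probability $\{1+h(z)\}/2$, and call the retained blocks $z_1,\ldots,z_J$.
\item For $r=1,\ldots,J$, choose one of the $B$ current blocks with probability proportional to its value of $1-h$, and overwrite it with $z_r$. Let $S_r$ be the sum of $h$ over the $B$ blocks after $r$ swaps.
\item Accept the resulting sample $\by'$ with probability $\min(1,\rho)$, and otherwise return to $\by$, where
\begin{equation}
\label{eq:rho}
\rho = \prod_{r=1}^J \frac{B - S_{r-1}}{B + S_r}.
\end{equation}
\end{enumerate}

\subsection{Implementation}
\label{S:implementation}

Choose integers $L, M \geq 0$ with $N := n - (M+1)L\ell \geq 1$. Let $\by^{(0)}$ be the first $N$ records and let the rest be the reserve. Run $L$ steps from $\by^{(0)}$ to reach a {\em hub}. From the hub, run $M$ separate chains of $L$ steps, ending at $\by^{(1)},\ldots,\by^{(M)}$. No reserve record is used in two steps. Put $R^{(i)} = R_N(\by^{(i)})$ and, with an independent $V \sim \unif(0,1)$,
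\begin{equation}
\label{eq:U}
U_n = \frac{\#\{i: R^{(i)} < R^{(0)}\} + V\, \#\{i: R^{(i)} = R^{(0)}\}}{M+1},
\end{equation}
where $i$ ranges over $0,\ldots,M$.

To assess a value $\theta$ under ignorable censoring, take $\cP = \{\prob_{\theta,G}: \text{all } G\}$, the statistic $R_n = R_{Y^n}(\theta)$, and the kernels of order one
\begin{equation}
\label{eq:kernels}
h(Z,I) = \tfrac12 \, 1(Z \in E) \{F_\theta(q \mid Z, X \in I) - F_\theta(q \mid Z)\}.
\end{equation}
Here $q$ is rational and $E$ ranges over a countable algebra that generates the covariate $\sigma$-field. None of these depends on $G$. Write $U_n(\theta)$ for the resulting value of \eqref{eq:U}.

\begin{astep}
Associate data and parameter through $U_n(\theta) = U$, with $U \sim \unif(0,1)$.
\end{astep}
\begin{pstep}
Predict $U$ by the random interval $[\tilde U, 1]$, with $\tilde U \sim \unif(0,1)$.
\end{pstep}
\begin{cstep}
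The random set $\{\theta: U_n(\theta) \geq \tilde U\}$ has contour $p_{Y^n}(\theta) = U_n(\theta)$.
\end{cstep}

\subsection{Validity properties}

The first two theorems concern an arbitrary family $\cP$. For the limit statements we assume
\begin{equation}
\label{eq:tuning}
L \to \infty, \quad M \to \infty, \quad LM = o(n^{1/2}),
\end{equation}
so that the reserve is a vanishing fraction of the data.

\begin{thm}
\label{thm:main}
Let $Y_1,\ldots,Y_n$ be iid from $\prob \in \cP$, and let $h_1,h_2,\ldots$ be null kernels for $\cP$.
\begin{itemize}
\item[(a)] For every statistic and all $n,L,M$ with $N \geq 1$, $U_n$ is exactly $\unif(0,1)$.
\item[(b)] Assume \eqref{eq:tuning}, and suppose that $R_n$ is governed by the closed span of $\bar h_1, \bar h_2, \ldots$ in $L_0^2(\prob)$. If $H^n_\prob$ is the distribution function of $R_n$, then $U_n - H_\prob^n(R_n) \to 0$ in probability, under $\prob$ and under every contiguous sequence of alternatives.
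\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{A:main}.
\end{proof}

No other method can reach a direction that the null kernels miss.

\begin{thm}
\label{thm:iff}
Let $\prob \in \cP$, let $e \in L^2_0(\prob)$ have norm one, and let $\Phi$ be the standard normal distribution function. There exist randomized statistics $U_n$ that are exactly uniform under every member of $\cP$ for every $n$, and satisfy $U_n - \Phi(\GG_n e) \to 0$ in $\prob$-probability, if and only if $e \in \cH_\prob$.
\end{thm}

For the full parameter of a censored-data model, the relevant subspace is the closure $\mathcal T_{\theta,G}$ of the set of functions $\E\{s(X,Z) \mid Y\}$, with $s$ square-integrable and $\E(s \mid Z) = 0$.

\begin{thm}
\label{thm:full}
For any model $F_\theta$ and iid records under ignorable censoring, the contour of Section~\ref{S:implementation} is exact at every sample size. Under \eqref{eq:tuning}, at every $(\theta,G)$ where $R_{Y^n}(\theta)$ is governed by $\mathcal T_{\theta,G}$,
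\[ p_{Y^n}(\theta) - H^n_{\theta,G}(R_{Y^n}(\theta)) \to 0 \]
in probability, under $\prob_{\theta,G}$ and under contiguous alternatives.
\end{thm}

\begin{proof}[Proof of Theorems~\ref{thm:iff} and \ref{thm:full}]
See Appendix~\ref{A:iff}.
\end{proof}

In a regular model, the score $\dot\ell$ of a record is the conditional expectation of the complete-data score, so its components lie in $\mathcal T_{\theta,G}$. With information matrix $\mathcal I$, Wilks's expansion \citep[Ch.~16]{vdv} is
\[ -2\log R_{Y^n}(\theta) = \|\GG_n (\mathcal I^{-1/2} \dot\ell)\|^2 + o_p(1), \]
and it verifies the condition of Theorem~\ref{thm:full}. But a chi-square limit is not needed. The condition also holds if $-2\log R_{Y^n}(\theta) = \sup_{f \in \mathcal F} (\GG_n f)^2 + o_p(1)$ for a Donsker class $\mathcal F \subseteq \mathcal T_{\theta,G}$, with a continuous limit law that may depend on $G$. No smoothness of the censoring mechanism in the covariates is assumed.

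The efficiency statements are local, but power against fixed alternatives is easily added. Set aside $n' = o(n)$ further records, with $n' \to \infty$. Allot $\lfloor 2^{-j} n'/k_j \rfloor$ disjoint blocks to $h_j$, where $k_j$ is its order, and from each block draw a sign with mean $2h_j$. Under $\cP$ these signs are iid and fair. Let $\zeta_j$ be their standardized sum, or zero if there are no blocks. Then $\sum_j 2^{-j}\zeta_j^2$ has a known null law with mean at most one, and it grows like $n'$ if some $h_j$ has non-zero mean. This gives a test of exact size $\eps = (n')^{-1/2}$ that is consistent against all such alternatives. Replace $U_n$ by $\eps U_n$ if it rejects, and by $\eps + (1-\eps)U_n$ otherwise. Both parts of Theorem~\ref{thm:main} are unaffected.

\section{Examples}
\label{S:examples}

From here on there are no covariates, and the data are as in \eqref{eq:data} unless stated otherwise. Let $\Gac$ be the censoring distributions with a Lebesgue density on $(0,\infty)$. Call a contour for $\psi$ {\em uninformative} if, for each value $\psi_0$, true or false, $p_{Y^n}(\psi_0)$ is $\unif(0,1)$ under $\prob_{\theta,G}$ for all $\theta$ and all $G \in \Gac$. Its regions cover each false value as often as the true one.

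\subsection{Exponential}

With constant hazard $\theta$, Wilks's expansion holds for every $G$, so Theorem~\ref{thm:full} applies in full. If follow-up ends by a known time $t_*$, then one kernel suffices, namely
\[ h(T,D) = \frac{D - \theta T}{2\max(1,\theta t_*)}. \]
A move trades long follow-up times for early failures, or the reverse, and \eqref{eq:rho} pulls the difference between observed and expected failures toward its null distribution.

\subsection{Weibull}

Let $\theta=(\kappa,\beta) \in (0,\infty)^2$, with cumulative hazard $\Lambda_\theta(t) = \kappa t^\beta$. Theorem~\ref{thm:full} covers joint inference, so consider a non-empty composite hypothesis $\Theta_0$. Let $\mathcal R$ be the functions of $\theta$ that are real polynomials in $\beta$ and finitely many values $\Lambda_\theta(t_1),\ldots,\Lambda_\theta(t_r)$. Let $\overline\Theta_0$ be the common zero set of those members of $\mathcal R$ that vanish on $\Theta_0$. Exact tests cannot distinguish $\Theta_0$ from this algebraic closure, and they can detect everything outside it.

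\begin{thm}
\label{thm:weib}
Consider the Weibull model under \eqref{eq:data}, with $\kappa$, $\beta$ and $G$ unknown.
\begin{itemize}
\item[(a)] For any $n$, a test with rejection probability $\alpha$ on $\Theta_0 \times \Gac$ has rejection probability $\alpha$ on $\overline\Theta_0 \times \Gac$. Conversely, given $\theta \notin \overline\Theta_0$ and any $G$, there are an $n$ and a test of $\Theta_0$, exact under all censoring distributions, with power above $\alpha$ at $(\theta,G)$.
\item[(b)] Let $\psi$ be the shape, a quantile, or the survival probability at a fixed time. There is a contour for $\psi$, exact at every sample size, such that $p_{Y^n}(\psi(\theta))$ differs by $o_p(1)$ from the chi-square p-value of the profile likelihood ratio, under every $\prob_{\theta,G}$ and under contiguous alternatives.
\item[(c)] For any $n$, every exact contour for the mean $\kappa^{-1/\beta}\Gamma(1+1/\beta)$ is uninformative.
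\end{itemize}
\end{thm}

\begin{proof}
See Appendices~\ref{A:reduce} and \ref{A:weib}.
\end{proof}

The contour in (b) is again \eqref{eq:U}, now with the profile relative likelihood and with explicit kernels of order at most seven.

\subsection{Log-normal}

Let $\log X$ be normal with mean $\mu$ and variance $\sigma^2$. If $G$ is known, then the uncensored observations, given their number, form a sample from a two-parameter exponential family. Conditioning then gives informative exact tests for $\sigma$ and for the mean $\exp(\mu+\sigma^2/2)$. The next result is therefore due to ignorance of $G$, and not to censoring as such.

\begin{thm}
\label{thm:lnorm}
Consider the log-normal model under random right censoring, or under random left censoring, with $\mu$, $\sigma$ and $G$ unknown. Let $\psi$ be the mean, the parameter $\sigma$, or a quantile other than the median. For any $n$, every exact contour for $\psi$ is uninformative.
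\end{thm}

\begin{proof}
See Appendices~\ref{A:reduce} and \ref{A:lnorm}.
\end{proof}

Two remarks apply to this theorem and to Theorem~\ref{thm:weib}(c). First, approximate knowledge of $G$ does not help. The rejection probability under $(1-t)G_0 + tG$ is a polynomial in $t$, so exactness on a total variation neighborhood of one $G_0 \in \Gac$ implies exactness on all of $\Gac$. Second, power is continuous in $\theta$, so an unbiased test is exact. Hence any valid test of $\psi=\psi_0$ with power above $\alpha$ somewhere on $\Theta \times \Gac$ must have power below $\alpha$ at some alternative.

\section{Conclusion}
\label{S:discuss}

For the full parameter of a regular model, knowing the censoring distribution adds nothing to either exactness or first-order local efficiency. For a feature of the parameter, it can make the difference between informative exact inference and none. Conservative marginal inference remains possible in those cases, for example by maximizing the exact joint contour. So the inequality in the definition of validity is essential for the log-normal mean, even with randomization.

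Our efficiency results give no rate, and we make no claim about power in small samples, where the reserve is a substantial part of the data. It would be useful to know the smallest reserve that exactness requires. The log-normal median, where symmetry creates relations between hazards at different times, is not covered by Theorem~\ref{thm:lnorm}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{A:main}

Fix $\prob \in \cP$. Integrating out the reserve records of a step gives a Markov kernel on $\YY^N$,
\[ K = \tfrac12 \,\mathrm{Id} + \sum_{j \geq 0} 2^{-j-2} K_j, \]
where $K_j$ is the move of type $j$.

{\em Part (a).} We show that each $K_j$ is reversible for $\prob^N$. This is clear for $K_0$, so let $j \geq 1$. Since $h$ has mean zero, $J$ is binomial with parameters $(m,\frac12)$ for either sign. Given $J$, the retained blocks are iid from $(1+h)\prob^k$ and independent of $\by$.

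Condition on $h$ and $J$, and start from $\by \sim \prob^N$. Let $i_r$ be the position chosen at swap $r$ and $o_r$ the block overwritten. The path $\omega = (\by, i_1, z_1, \ldots, i_J, z_J)$ has density
\[ q_h(\omega) = \prod_{r=1}^J \frac{\{1-h(o_r)\}\{1+h(z_r)\}}{B - S_{r-1}} \]
with respect to the product of $\prob^N$, $J$ counting measures and $J$ copies of $\prob^k$. The reversal $\omega^* = (\by', i_J, o_J, \ldots, i_1, o_1)$ is an involution. For fixed positions it only permutes blocks, so it preserves that product measure. Moreover,
\begin{equation}
\label{eq:reverse}
q_{-h}(\omega^*) = \prod_{r=1}^J \frac{\{1+h(z_r)\}\{1-h(o_r)\}}{B + S_r} = \rho \, q_h(\omega).
\end{equation}
The density of an accepted path is thus $\min\{q_h(\omega), q_{-h}(\omega^*)\}$, which is unchanged when $(h,\omega)$ is replaced by $(-h,\omega^*)$. As the sign is fair, $K_j$ is reversible.

By reversibility, given the hub, $\by^{(0)},\ldots,\by^{(M)}$ are iid from $K^L(\text{hub},\cdot)$. The randomized rank \eqref{eq:U} of one of $M+1$ exchangeable values is uniform.

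{\em Part (b).} Fix $x \in \RR$, and put $F_n = 1(R_N \leq x) - H^N_\prob(x)$ and $\gamma_n = K^{2L}F_n$. Then $|\gamma_n| \leq 1$ and $\E \gamma_n = 0$. The main task is to show that
\begin{equation}
\label{eq:mix}
\|K^L F_n\|^2 = \E(\gamma_n F_n) \to 0,
\end{equation}
with the norm that of $L^2(\prob^N)$.

{\em Step 1: $\gamma_n$ is nearly invariant.} The operator $K$ is self-adjoint with spectrum in $[0,1]$, so
\[ \langle \gamma_n, (\mathrm{Id}-K)\gamma_n \rangle \leq \max_{0 \leq s \leq 1} s^{4L}(1-s) \to 0. \]
Each $\mathrm{Id}-K_j$ is non-negative, so the same limit holds with $K_j$ in place of $K$, for fixed $j$. Since $K_0$ is the orthogonal projection onto symmetric functions, we get
\begin{equation}
\label{eq:inv}
\|\gamma_n - K_0\gamma_n\| \to 0, \qquad \E\bigl[\min(1,\rho)\{\gamma_n(\by') - \gamma_n(\by)\}^2\bigr] \to 0,
\end{equation}
the second limit holding for the proposal of each fixed type $j \geq 1$.

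{\em Step 2: an integration by parts formula.} Fix $j \geq 1$ and a bounded $f \in L^2_0(\prob)$. Put $a = k^{-1/2}\bar h_j$, and let $W$ be $B^{-1/2}$ times the sum of $h_j$ over the blocks of $\by$. Take $0 < \delta < k^{-1/2}$, and condition on the event that $h = +h_j$ and $t := mB^{-1/2} \leq \delta$. This event is independent of $\by$ and its probability is bounded away from zero, so \eqref{eq:inv} persists. Also $\E t \to \delta/2$. Since $|S_r| \leq B/2$, $|S_r - S_0| \leq J$ and $2J = m + o_p(B^{1/2})$, formula \eqref{eq:rho} gives
\begin{equation}
\label{eq:logrho}
|\log \rho| \leq 4\delta(|W| + \delta), \qquad |\log\rho + tW| \leq 2\delta^2 + o_p(1).
\end{equation}
By Hoeffding's inequality $W$ is uniformly sub-Gaussian, so every moment of $\rho$ is bounded.

Now consider the sum of $f$ over a block. For an inserted block, its mean is $\langle \bar h_j, f \rangle$. For an overwritten block, its conditional mean given the past is $-\langle \bar h_j, f\rangle + o_p(1)$, uniformly along the path. This follows from the law of large numbers, because only $O(N^{1/2})$ blocks ever change. The deviations from these means are $O(N^{1/2})$ bounded martingale differences. Hence
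\begin{equation}
\label{eq:shift}
\GG_N f(\by') - \GG_N f(\by) = 2J N^{-1/2} \langle \bar h_j, f \rangle + o_p(1) = t \langle a, f \rangle + o_p(1).
\end{equation}

By \eqref{eq:reverse}, $\E\{\rho\,\Psi(\by')\} = \E\Psi(\by)$ for every bounded $\Psi$. Take $\Psi = \gamma_n e^{i\GG_N f}$. Then \eqref{eq:inv}, \eqref{eq:shift} and the Cauchy--Schwarz inequality give
\[ \E\bigl[\gamma_n e^{i\GG_N f} \{\rho\, e^{it\langle a,f \rangle} - 1\}\bigr] \to 0. \]
By \eqref{eq:logrho}, the term in braces is $t(i\langle a,f\rangle - W)$ plus a remainder whose $L^1$ norm has upper limit at most $C\delta^2$, with $C$ free of $\delta$. Divide by $\E t$, and let $n \to \infty$ and then $\delta \to 0$, to get
\[ \E\bigl[\gamma_n e^{i\GG_N f} (i\langle a, f\rangle - W)\bigr] \to 0. \]
By the first limit in \eqref{eq:inv}, we may replace $W$ by $K_0W$. This is $B^{1/2}$ times the U-statistic with kernel $h_j$, so $\|K_0W - \GG_N a\| \to 0$ \citep{hoeffding48}. Therefore
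\begin{equation}
\label{eq:stein}
\E\bigl[\gamma_n e^{i\GG_N f} (i\langle a, f\rangle - \GG_N a)\bigr] \to 0.
\end{equation}

{\em Step 3: asymptotic independence.} Put $\chi_n(f) = \E(\gamma_n e^{i\GG_N f})$. By \eqref{eq:stein}, the derivative of
\[ s \mapsto e^{\|f+sa\|^2/2}\chi_n(f+sa) \]
tends to zero pointwise, and it is bounded on compact sets uniformly in $n$. Starting from $\chi_n(0) = 0$ and adding one term at a time, we find that $\chi_n(f) \to 0$ on the linear span of the $\bar h_j$. Since $|\chi_n(f) - \chi_n(f')| \leq \|f-f'\|$, the same holds on the closed span.

For $f_1,\ldots,f_d$ in that space, L\'evy's continuity theorem now shows that $(\GG_N f_1,\ldots,\GG_N f_d)$ has the same limit law under the probability $(1+\gamma_n)\prob^N$ as under $\prob^N$. Because $R_n$ is governed by that space and $1+\gamma_n \leq 2$, the same is true of $R_N$. Its limiting distribution function $H$ is continuous, so \eqref{eq:mix} follows.

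{\em Step 4: conclusion.} By \eqref{eq:mix}, the conditional distribution function of $R^{(1)}$ given the hub converges in probability to $H(x)$ at each $x$. As $M \to \infty$, so does the empirical distribution function of $R^{(1)},\ldots,R^{(M)}$. The convergence is uniform because $H$ is continuous. Thus $U_n = H(R_N) + o_p(1)$. Since $N/n \to 1$, we have $\GG_N f - \GG_n f = o_p(1)$ for each $f$, and hence $R_N - R_n = o_p(1)$. Finally, $H_\prob^n \to H$ uniformly. Contiguity transfers the conclusion to the alternatives. \qed

\section{Proofs of Theorems~\ref{thm:iff} and \ref{thm:full}}
\label{A:iff}

Suppose $e \in \cH_\prob$. Since $L^2(\prob)$ is separable, the projections of countably many null kernels have closed span $\cH_\prob$. Apply Theorem~\ref{thm:main} to these kernels and $R_n = \GG_n e$.

Conversely, given such $U_n$, the function $h_n = \Pr(U_n > \frac12 \mid Y^n) - \frac12$ is a null kernel of order $n$. If $f \in L^2_0(\prob)$ is orthogonal to $\cH_\prob$, then the central limit theorem and uniform integrability give
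\[ 0 = n^{-1/2} \langle \bar h_n, f \rangle = \E\{1(U_n > \tfrac12)\,\GG_n f\} \to (2\pi)^{-1/2}\langle e, f\rangle. \]
So $e \in \cH_\prob$, which proves Theorem~\ref{thm:iff}.

For Theorem~\ref{thm:full}, ignorability shows that \eqref{eq:kernels} equals $\frac12\E(s \mid Y)$ under every $G$, where
\[ s = 1(Z \in E)\{1(X \leq q) - F_\theta(q \mid Z)\}. \]
So it is a null kernel. The products $1(Z \in E)1(X \leq q)$ span a dense subspace of $L^2$. Hence these $s$ span a dense subspace of $\{s: \E(s \mid Z) = 0\}$. Conditional expectation is continuous, so the closed span of the kernels is $\mathcal T_{\theta,G}$, for every $G$. Apply Theorem~\ref{thm:main}. \qed

\section{A differential equation for exact tests}
\label{A:reduce}

In the remaining appendices, $x \in \RR$ is log time and a record is $(x,d)$. A {\em hazard} is a smooth $\lambda \geq 0$ with $\Lambda(x) = \int_{-\infty}^x \lambda < \infty$. For an absolutely continuous function $\eta$, let $Q_{\lambda,\eta}$ be the signed measure with density
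\[ \eta\lambda \ \text{ on } \{d=1\}, \qquad -\eta' - \eta\lambda \ \text{ on } \{d=0\}. \]
It is linear in $\eta$. If $G \in \Gac$ has survival function $\bar G$ and $\eta = e^{-\Lambda}\bar G$, then $Q_{\lambda,\eta}$ is the law of a record.

Let $\xi$ be a bounded measurable function of $k$ records. For $A \subseteq \{1,\ldots,k\}$, put
\[ \xi_A(x) = \sum_{A' \subseteq A} (-1)^{|A \setminus A'|} \xi(x, d = 1_{A'}), \qquad a_A = \Bigl(\prod_{i \notin A} \partial_i\Bigr) \xi_A, \]
with derivatives in the sense of distributions. For $w_1,\ldots,w_k \in C_c^\infty(\RR)$, expanding the product measure gives
\[ \int \xi \, d(Q_{\lambda,w_1} \otimes \cdots \otimes Q_{\lambda,w_k}) = \langle \mathcal D_\lambda \xi, w_1 \otimes \cdots \otimes w_k\rangle, \qquad \mathcal D_\lambda \xi = \sum_A \Bigl\{\prod_{i \in A} \lambda(x_i)\Bigr\} a_A. \]
Say that a hazard $\lambda_*$ is {\em tied} to a non-empty family $\cL$ of hazards if, for every $k \geq 1$ and every bounded symmetric $\xi$, the equations $\mathcal D_\lambda\xi = 0$ for all $\lambda \in \cL$ imply $\mathcal D_{\lambda_*}\xi = 0$.

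\begin{lem}
\label{lem:reduce}
If $\lambda_*$ is tied to $\cL$, then a test with rejection probability $\alpha$ on $\cL \times \Gac$ has rejection probability $\alpha$ on $\{\lambda_*\} \times \Gac$.
\end{lem}

\begin{proof}
Let $\varphi$ be the symmetrized test function minus $\alpha$. Let $\mathcal V$ be the smooth functions that are constant near $-\infty$ and zero near $+\infty$. On $\mathcal V^n$, define the symmetric multilinear form
\[ \cB_\lambda(\eta_1,\ldots,\eta_n) = \int \varphi \, d(Q_{\lambda,\eta_1} \otimes \cdots \otimes Q_{\lambda,\eta_n}). \]
Fix $\lambda \in \cL$. The record laws with $G \in \Gac$ form a convex set, on which $\int \varphi \, d\prob^n = 0$. By polarization, $\varphi$ integrates to zero against any product of $n$ members of their linear span. For $\eta \in \mathcal V$, the function $\eta e^\Lambda$ has an integrable derivative and vanishes at $+\infty$. It is therefore a linear combination of survival functions from $\Gac$, and $Q_{\lambda,\eta}$ lies in that span. Hence $\cB_\lambda = 0$.

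We show by induction on $m=0,\ldots,n$ that $\cB_{\lambda_*}(\eta_1,\ldots,\eta_m, w) = 0$ for all $\eta_i \in \mathcal V$ and $w = (w_{m+1},\ldots,w_n)$ with $w_i \in C_c^\infty$. For $m=0$ this is the definition of being tied.

For $m \geq 1$, take $z \in \mathcal V$ decreasing from one to zero, and put $z_r(x) = z(x+r)$. Then $Q_{0,z_r}$ is a probability, and $Q_{\lambda,z_r} - Q_{0,z_r} \to 0$ in total variation as $r \to \infty$, for every hazard $\lambda$. Integrate $\varphi$ against $Q_{0,z_r}$ in its first $m$ arguments. The resulting functions are uniformly bounded and symmetric, so along a subsequence they have a weak-$*$ limit $\xi$ in $L^\infty$. Along that subsequence, for every hazard $\lambda$,
\[ \cB_\lambda(z_r,\ldots,z_r,w) \to \langle \mathcal D_\lambda \xi, w_{m+1} \otimes \cdots \otimes w_n \rangle. \]
When $m=n$, the limit is the constant $\xi$. In either case, the limit vanishes for all $\lambda \in \cL$, and hence for $\lambda_*$. Since $\eta_i - \eta_i(-\infty)z_r \in C_c^\infty$, the induction hypothesis and symmetry give
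\[ \cB_{\lambda_*}(\eta_1,\ldots,\eta_m,w) = \Bigl\{\prod_{i \leq m}\eta_i(-\infty)\Bigr\} \cB_{\lambda_*}(z_r,\ldots,z_r,w) \]
for every $r$. So the left side is zero, completing the induction.

If $G$ has a smooth compactly supported density, then
\[ \eta_r(x) = \bar G(x)\exp\Bigl\{-\int_{-\infty}^x (1-z_r)\lambda_*\Bigr\} \]
lies in $\mathcal V$, and $Q_{\lambda_*,\eta_r}$ converges in total variation to the record law under $(\lambda_*,G)$. Such $G$ are dense in $\Gac$ in total variation, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:weib}}
\label{A:weib}

In log time, $\Lambda_\theta(x) = \kappa e^{\beta x}$ and $\lambda_\theta = \beta\Lambda_\theta$.

{\em Part (a), first assertion.} We use Whitney's spectral theorem \citep[Ch.~II]{malgrange}. It states that a function belongs to the closure of a $C^k(\RR^k)$-submodule of $C^k(\RR^k;\RR^q)$ if and only if, at each point, its Taylor polynomial of order $k$ agrees with that of some member of the submodule. The topology is that of locally uniform convergence of derivatives up to order $k$.

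Let $\theta_* \in \overline\Theta_0$, and suppose $\mathcal D_{\lambda_\theta}\xi = 0$ for all $\theta \in \Theta_0$. The distributions $a_A$ have order at most $k$, so the $C^k$ vector functions $v = (v_A)$ with $\sum_A v_A a_A = 0$ form a closed submodule. It contains $v_\theta = (\prod_{i \in A}\lambda_\theta(x_i))_A$ for each $\theta \in \Theta_0$.

At a fixed point $x$, all Taylor coefficients of $v_\theta$ belong to $\mathcal R$. A linear functional of these coefficients that vanishes on $\Theta_0$ therefore vanishes at $\theta_*$. So the Taylor polynomial of $v_{\theta_*}$ is a linear combination of those of $v_\theta$, $\theta \in \Theta_0$. By Whitney's theorem, $v_{\theta_*}$ lies in the submodule. Thus $\lambda_{\theta_*}$ is tied to the null hazards, and Lemma~\ref{lem:reduce} applies.

{\em Part (a), second assertion.} Let $\mathcal W$ be the countable set of rational translates and dilates of a fixed non-negative, non-zero function in $C_c^\infty(\RR^2)$. For $w \in \mathcal W$, use records 1 and 2 to form
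\[ A_w(s) = \int w(x,s-x)\, 1(x_1 \geq x,\ x_2 \geq s-x) \, dx. \]
This function is Lipschitz and compactly supported, uniformly in the records. Write $A_w'$ for its right derivative. For $v,w \in \mathcal W$ and a fixed log time $x_0$, define the bounded functions
\begin{align*}
\xi^1_{v,w} & = d_3d_4\, w(x_3,x_4)\, A_v(x_3+x_4), \\
\xi^2_w & = -2\, d_3d_4\, w(x_3,x_4)\, A_w'(x_3+x_4), \\
\xi^3_w & = d_3\, A_w(x_3+x_0), \\
\xi^4_w & = d_1d_2\, w(x_1,x_2)\, 1(x_3 \geq x_1+x_2-x_0).
\end{align*}
Suppose a record has at-risk function $\eta(x) = \Pr(x_1 \geq x)$ and failure subdensity $\nu$. Put
\[ r_w(s) = \int w(x,s-x)\eta(x)\eta(s-x)\,dx, \qquad b_w(s) = \int w(x,s-x)\nu(x)\nu(s-x)\,dx. \]
By Fubini's theorem, the four means are, in order,
\begin{equation}
\label{eq:means}
\int r_v b_w, \qquad -2\int r_w' b_w, \qquad \int \nu(s-x_0)r_w(s)\,ds, \qquad \int \eta(s-x_0)b_w(s)\,ds.
\end{equation}
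If $\nu = \eta\lambda_\theta$, then $b_w(s) = (\kappa\beta)^2e^{\beta s}r_w(s)$. With an integration by parts for the second identity, this gives
\begin{equation}
\label{eq:ident}
\E\xi^1_{v,w} = \E\xi^1_{w,v}, \qquad \E\xi^2_w = \beta\,\E\xi^1_{w,w}, \qquad \E\xi^4_w = \beta\Lambda_\theta(x_0)\,\E\xi^3_w.
\end{equation}
As identities between the expressions \eqref{eq:means}, these hold for every $\eta$ of bounded variation. In particular, they hold under every $G$.

A product of means is the mean of a product over disjoint sets of records. So $\beta$ and $\Lambda_\theta(x_0)$ are ratios of means of bounded functions:
\[ \beta = \frac{\E\xi^2_w}{\E\xi^1_{w,w}}, \qquad \Lambda_\theta(x_0) = \frac{\E\xi_w^4 \,\E\xi^1_{w,w}}{\E\xi_w^3\,\E\xi^2_w}. \]
For a given $G$, the denominators are positive if $w$ is supported at sufficiently early times. Let $\Pi \in \mathcal R$ vanish on $\Theta_0$. Clearing denominators and rescaling gives a null kernel $h_{\Pi,w}$ whose mean under $\prob_{\theta,G}$ is $\Pi(\theta)$ times a factor that is positive for such $w$. If $\Pi(\theta) \neq 0$, then one of the two tests $\alpha \pm \min(\alpha,1-\alpha)h_{\Pi,w}$ has power above $\alpha$ at $(\theta,G)$.

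{\em Part (b).} Each hypothesis $\psi=\psi_0$ has the form $\Pi(\theta) = 0$, with $\Pi = \beta - \beta_0$ or $\Pi = \Lambda_\theta(x_0) - c$. As null kernels, take all $h_{\Pi,w}$ and rescaled versions of all $\xi^1_{v,w} - \xi^1_{w,v}$. This countable list does not depend on $G$ or on the nuisance parameter. Fix $\prob = \prob_{\theta,G}$ in the hypothesis.

The log-likelihood is smooth and concave in $(\log\kappa,\beta)$, the hypothesis is linear in these coordinates, and the information is finite and non-singular. So the usual expansion holds: minus twice the log profile relative likelihood is $(\GG_n e)^2 + o_p(1)$, where $e$ is the normalized efficient score. It has the form
\[ e(x_1,d_1) = d_1\tilde e(x_1) - \int_{-\infty}^{x_1}\tilde e\,\lambda_\theta, \]
where $\tilde e$ is affine and is orthogonal in $L^2(\nu)$ to the derivative of $\log\lambda_\theta$ along the hypothesis. By Theorem~\ref{thm:main}, it suffices to show that $\langle e,f\rangle = 0$ for every $f \in L_0^2(\prob)$ orthogonal to the projections of the listed kernels.

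Put $\dot\eta(x) = \E\{f\,1(x_1 \geq x)\}$. On the interval $(-\infty,\tau)$ where $\eta > 0$, put $g(x) = f(x,1) - \dot\eta(x)/\eta(x)$, which is locally integrable there. Fubini's theorem gives $\langle e,f\rangle = \int \tilde e\, g\,\nu$.

The signed measure $(1+tf)\prob$ has at-risk function $\eta_t = \eta + t\dot\eta$ and failure subdensity $\eta_t\lambda_\theta + t\nu g$. The integral of a listed kernel $h$ against its product measure has derivative $\langle \bar h, f\rangle = 0$ at $t=0$. This integral is a polynomial in the expressions \eqref{eq:means}, and by \eqref{eq:ident} it vanishes at the pair $(\eta_t, \eta_t\lambda_\theta)$ for all $t$. Hence, with $\eta$ held fixed, its derivative with respect to $\nu$ in the direction $\nu g$ is zero.

For $\xi^1_{v,w} - \xi^1_{w,v}$, this says that
\[ \int v(x_1,x_2)\,w(x_3,x_4)\,e^{\beta(x_1+x_2)} \Bigl\{\prod_{i=1}^4\eta(x_i)\Bigr\} \{g(x_3)+g(x_4)-g(x_1)-g(x_2)\} = 0, \]
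where the integral is over the hyperplane $x_1+x_2 = x_3+x_4$. As $v,w \in \mathcal W$ are arbitrary, the last factor vanishes almost everywhere on the part of the hyperplane in $(-\infty,\tau)^4$. The hyperplane is invariant under a common translation of the coordinates, so each mollification of $g$ satisfies the same equation and is affine. Thus $g$ is affine almost everywhere; that is, $g$ is the derivative of $\log\lambda_\theta$ in some direction $\dot\theta$.

Now use $h_{\Pi,w}$, with $w$ supported at early times. The derivative just described is a positive multiple of $\nabla\Pi(\theta) \cdot \dot\theta$. So $\dot\theta$ is tangent to the hypothesis, and $\langle e,f \rangle = \int \tilde e\, g\,\nu = 0$.

{\em Part (c).} The hypothesis that the mean is $\psi_0$ is the curve
\[ \kappa(\beta) = \exp[\beta\log\{\Gamma(1+1/\beta)/\psi_0\}], \quad \beta > 0. \]
Every member of $\mathcal R$ is a finite sum $\sum_j \kappa^jE_j(\beta)$ with $E_j$ entire. Suppose that it vanishes on the curve. The function $\Gamma(1+1/\beta)$ is holomorphic and non-zero away from $0,-1,-\frac12,-\frac13,\ldots$, and has a simple pole at $-1$. Analytic continuation around a loop enclosing only that pole multiplies $\kappa(\beta)$ by $e^{-2\pi i\beta}$ and leaves the $E_j$ unchanged. Repeating the loop shows that, for irrational $\beta > 0$, the polynomial $\sum_j\kappa^jE_j(\beta)$ in $\kappa$ has infinitely many roots. So all $E_j$ vanish, and $\overline\Theta_0$ is the whole parameter space. Apply (a) to the tests $1\{p_{Y^n}(\psi_0) \leq \alpha\}$. \qed

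\section{Proof of Theorem~\ref{thm:lnorm}}
\label{A:lnorm}

\begin{lem}
\label{lem:indep}
Suppose that, for every $q$ and all distinct $s_1,\ldots,s_q \in \RR$, the $2^q$ functions $\lambda \mapsto \prod_{j \in J}\lambda(s_j)$, $J \subseteq \{1,\ldots,q\}$, are linearly independent on $\cL$. Then every hazard is tied to $\cL$.
\end{lem}

\begin{proof}
Let $\xi$ be bounded and symmetric, with $\mathcal D_\lambda\xi = 0$ on $\cL$. We show that every $a_A$ is zero. If not, choose a point $x^0$ in the union of their supports with the largest possible number $q$ of distinct coordinates. Partition the indices into clusters $C_1,\ldots,C_q$ according to the value of $x_i^0$. In a small cube centered at $x^0$, maximality implies that each $a_A$ is supported on the set where coordinates in the same cluster are equal. We work in that cube.

Suppose that a cluster $C$ meets $A$, and take $i \in C \cap A$. Let $\chi \in C_c^\infty(\RR)$ equal one near zero, and put $\chi_\eps = \prod_{j \in C \setminus \{i\}}\chi((x_j-x_i)/\eps)$. For any test function $w$ on the cube,
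\[ |\langle a_A,w\rangle| = |\langle a_A, w\chi_\eps\rangle| \leq \|\xi_A\|_\infty \Bigl\|\Bigl(\prod_{j \notin A}\partial_j\Bigr)(w\chi_\eps)\Bigr\|_1 = O(\eps^{|C \cap A|-1}), \]
because the support has volume $O(\eps^{|C|-1})$ and at most $|C \setminus A|$ derivatives fall on $\chi_\eps$. So $a_A = 0$ if $|C \cap A| \geq 2$.

Now let $|C \cap A| = 1$, and suppose that $w$ vanishes wherever the coordinates in $C$ are all equal. The only term above that might not be $O(\eps)$ is the one in which all $|C|-1$ derivatives within $C$ fall on $\chi_\eps$. In that term $w$ is differentiated only in variables outside $C$, which supplies a further factor $O(\eps)$. So $\langle a_A,w\rangle = 0$ for such $w$.

Consequently, for any $i' \in C$, we have $\lambda(x_i)a_A = \lambda(x_{i'})a_A$, and $a_A$ is invariant under exchanging $x_i$ and $x_{i'}$. By the symmetry of $\xi$, that exchange carries $a_A$ to $a_{A'}$, where $A'$ is $A$ with $i$ replaced by $i'$. So $a_A = a_{A'}$. Choosing one index $i_j$ from each $C_j$, we obtain
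\[ 0 = \mathcal D_\lambda\xi = \sum_{J \subseteq \{1,\ldots,q\}} \Bigl\{\prod_{j \in J}|C_j|\,\lambda(x_{i_j})\Bigr\} a_{\{i_j: j \in J\}}, \qquad \lambda \in \cL. \]
By assumption, there are $2^q$ hazards in $\cL$ for which the coefficient matrix is invertible at $x^0$. It has a smooth inverse nearby. So every $a_A$ vanishes near $x^0$, a contradiction.
\end{proof}

By Lemmas~\ref{lem:reduce} and \ref{lem:indep}, it remains to verify the linear independence. Replacing $X$ by $1/X$ turns left censoring into right censoring and changes the sign of $\mu$. After a shift of log time, the hypotheses to consider are
\[ \mu + b\sigma^2 = 0 \ \ (b = \pm\tfrac12), \qquad \sigma = \sigma_0, \qquad \mu + z\sigma = 0 \ \ (z \neq 0). \]
Parametrize these by $v=\sigma$, $v=\mu$ and $v = 1/\sigma$, respectively. Then $\lambda(s_j) = \Phi'(u_j)/[\sigma\{1-\Phi(u_j)\}]$, where, in the three cases,
\[ u_j = s_j/v + bv, \qquad u_j = (s_j - v)/\sigma_0, \qquad u_j = s_jv + z. \]
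Let $\mathcal K$ be the differential field generated over $\CC(v)$ by the functions $e^{-u_j^2/2}$. We claim that the $\Phi(u_j)$ with non-constant $u_j$ are algebraically independent over $\mathcal K$. The corresponding $\lambda(s_j)$ then are too. A constant $u_j$ arises only for a quantile with $s_j = 0$, and there $\lambda(s_j)$ is a non-zero multiple of $v$. Since $1$ and $v$ are linearly independent, the claim gives the condition of Lemma~\ref{lem:indep} in all cases.

To prove the claim, we use two classical facts.
\begin{itemize}
\item If functions with derivatives in $\mathcal K$ are algebraically dependent over $\mathcal K$, then a non-trivial linear combination of them with constant coefficients lies in $\mathcal K$. This is the Kolchin--Ostrowski theorem \citep{kolchin}.
\item Let $f_i$ and $g_i$ be rational functions, with all $g_i$ and all differences $g_i - g_j$, $i \neq j$, non-constant. If $\sum_i f_ie^{-g_i}$ has an elementary antiderivative, then $f_i = R_i' - g_i'R_i$ for rational functions $R_i$. This is Liouville's theorem \citep[Ch.~III]{ritt}.
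\end{itemize}
So suppose that $\sum_j c_j\Phi(u_j) \in \mathcal K$. Differentiate, and group the terms whose exponents $u_j^2/2$ differ by constants.

In the second and third cases, each group has one member. Liouville's theorem gives a rational $R$ with $R' - u_ju_j'R = (2\pi)^{-1/2}c_ju_j'$, a constant. Such an $R$ has no finite pole and vanishes at infinity. Hence $R=0$ and $c_j = 0$.

In the first case, a group consists of $s_j \in \{s,-s\}$ for some $s$, and the equation is
\[ R' - (b^2v - s^2v^{-3})R = \gamma_+(b - sv^{-2}) + \gamma_-(b + sv^{-2}). \]
Here $\gamma_\pm$ are non-zero multiples of the coefficients of $\pm s$. A missing member has coefficient zero, and $\gamma_- = 0$ if $s=0$. A pole of $R$ at any finite point, including zero, would give the left side a pole of higher order than the right side has. Again $R$ must vanish at infinity. So $R = 0$, which forces $\gamma_+ = \gamma_- = 0$. All $c_j$ therefore vanish, and the claim follows. \qed

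\end{document}
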